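# Globally Near-Optimal Joint Sparse CCA With Many Components and a Nearly Linear Variable Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— Joint sparse constrained canonical correlation analysis (JSCCCA) selects $s$ variables to maximize the sum of $m$ canonical correlations. We give a deterministic polynomial-time algorithm that is globally near-optimal when it may select somewhat more variables. For fixed $\epsilon>0$ and bounded $s/m$, it selects $K=s^{1+o(1)}$ variables whose mean canonical correlation is at most $\epsilon$ below that of the best $s$ variables. The only assumption on the data is a bounded ratio between the upper isometry constant of order $K$ and the lower isometry constant of order $s$. For general $m\le s/2$, the budget is $s^{O(\log(s/m))}$. If the small-set expansion hypothesis holds and NP $\not\subseteq$ BPP, a budget of $O(s)$ does not suffice, even for $s=2m$. For Gaussian data with well-conditioned input and output covariances, the guarantee carries over to the population from $O(K\log n)$ samples, where $n$ is the number of variables.**

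***Index Terms*— $\ell_{2,0}$-norm joint sparsity, approximation algorithm, canonical correlation analysis (CCA), fault detection (FD), global optimality.**

## I. Introduction

Fault detection (FD) based on CCA monitors the correlations between the inputs and the outputs of a process [2]. Each canonical pair supplies one residual, so a useful monitor keeps many pairs. Xiu *et al.* [1] proposed JSCCCA, in which all $m$ pairs share $s$ selected variables. Under a scalable restricted isometry property (SRIP), they analyzed convergence to a stationary point of a penalized model. However, their stationarity condition tests only the selected rows, so every choice of supports carries a stationary point. It does not tell us whether good variables have been selected.

Sparse CCA is NP-hard [3]. Sharp guarantees are available when the population has exactly sparse leading directions [4], [5], and even then Gao *et al.* [4] found a computational barrier that is quadratic in the sparsity. Other guarantees depend on a good low-rank approximation of the cross-covariance [6]. For an arbitrary cross-covariance with whitened inputs and outputs, Li and Xie [7] obtain in polynomial time a fraction $1/\sqrt{m\min\{s_1,s_2\}}$ of the optimum, where $s_1$ and $s_2$ are the two sparsity levels.

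In sparse regression, global guarantees become possible when more variables may be selected [8], and the necessary enlargement has recently been studied in [9]. Those positive results rely on convexity, which CCA lacks. The closest work for eigenvalue problems is that of Iakovidis and Pensia [10]. For one sparse principal component, they search neighborhoods in a graph of large matrix entries, with a size bound exponential in the search radius. For the related densest subgraph problem, the local algorithm in [11] attains a constant factor with $s^{2+\delta}$ vertices.

This article shows that a nearly linear enlargement suffices when the number of pairs is comparable to the number of selected variables. This includes the natural choice $s_1=s_2=m$, which keeps every canonical pair. The contributions are as follows.

1) We give a polynomial-time algorithm whose only tuning parameter is the budget $K$. For a fixed error $\epsilon$ and a bounded SRIP ratio, with the upper constant taken at order $K$, it comes within $\epsilon$ of the best mean correlation. The budget is $s^{1+o(1)}$ for bounded $s/m$ and $s^{O(\log(s/m))}$ in general (Theorem 7).
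2) Assuming the small-set expansion hypothesis and NP $\not\subseteq$ BPP, we show that $s^{1+o(1)}$ cannot be replaced by $O(s)$ (Theorem 8).
3) For Gaussian data with well-conditioned input and output covariances, we derive a population guarantee for FD. It needs no eigengap, low rank, or sparse true directions (Corollary 9).

The error is additive, and the constants are very large, so the results are asymptotic. We do not obtain a polynomial budget for $m=1$.

Several ingredients are borrowed. PageRank sweeps come from [12], the enlargement from $s$ to $s^{1+\delta}$ has precedents in local graph partitioning [13], [14], and projection deflation is discussed in [15]. Using polynomials to localize matrix functions is also classical [16]. Local partitioning needs a set that a random walk rarely leaves, whereas the optimal variables here may be coupled mostly to other variables, with arbitrary signs. The new step is to show that a PageRank level set still inherits many large eigenvalues from the optimal set, even when it contains little of that set.

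Section II fixes notation, and Section III presents the model and the algorithm. Section IV proves the guarantee and the lower bound. Section V treats FD, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notations

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\mathbf A\|_{2,0}$ counts nonzero rows. We write $\mathbf H_{\mathcal S,\mathcal T}$ for a submatrix, $\mathbf H_{\mathcal S}$ for a principal submatrix, and $(\cdot)_+$ for the positive part of a number or a symmetric matrix.

Given inputs $\mathbf X\in\mathbb R^{N\times p}$ and outputs $\mathbf Y\in\mathbb R^{N\times q}$, put $n=p+q$ and
$$
\mathbf Z=\begin{bmatrix}\mathbf X&\mathbf 0\\ \mathbf 0&\mathbf Y\end{bmatrix},\qquad
\mathbf J=\begin{bmatrix}\mathbf 0&\mathbf I_N\\ \mathbf I_N&\mathbf 0\end{bmatrix}.
$$
The columns of $\mathbf Z$ are $\mathbf z_1,\dots,\mathbf z_n$. For a set $\mathcal T$ of variables, $\mathbf Z_{\mathcal T}$ consists of the corresponding columns, and $\mathcal V_{\mathcal T}$ is their span.

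For a symmetric $\mathbf G\in\mathbb R^{2N\times 2N}$, let $\lambda_j(\mathbf G;\mathcal T)$ be the $j$th largest eigenvalue of its compression to $\mathcal V_{\mathcal T}$, with value $-\infty$ if $j>\dim\mathcal V_{\mathcal T}$. Then
$$
\rho_j(\mathcal T)=\max\{\lambda_j(\mathbf J;\mathcal T),0\}
$$
is the $j$th canonical correlation between the inputs and outputs in $\mathcal T$, padded with zeros.

### B. Preliminaries

*Definition 1:* The data satisfy $\mathrm{SRIP}(s,K,\kappa)$ if there are $c_s,C_K>0$ with $C_K/c_s\le\kappa$ such that
$$
\|\mathbf Z\mathbf u\|^2\ge c_s\|\mathbf u\|^2\ \text{ if }\|\mathbf u\|_0\le s,\qquad
\|\mathbf Z\mathbf u\|^2\le C_K\|\mathbf u\|^2\ \text{ if }\|\mathbf u\|_0\le K.
$$

This is the condition of [1] with common constants for $\mathbf X$ and $\mathbf Y$, except that the upper bound is imposed at the enlarged order $K$. The ratio $\kappa\ge1$ need not be close to one.

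We use the min–max principle and the following standard facts [19].

*Lemma 2:*

1) If $\mathbf u_1,\dots,\mathbf u_l\in\mathcal V_{\mathcal T}$ are orthonormal, then $\sum_{j\le l}\mathbf u_j^\top\mathbf J\mathbf u_j\le\sum_{j\le l}\rho_j(\mathcal T)$.
2) Let $(x_j)$ and $(y_j)$ be nonincreasing, with $\sum_{j\le l}x_j\le\sum_{j\le l}y_j$ for all $l\le m$. Then $\sum_{j\le m}\psi(x_j)\le\sum_{j\le m}\psi(y_j)$ for every convex nondecreasing $\psi$.
3) For symmetric $\mathbf H$, one has $\mathrm{Tr}(\mathbf H_+)=\max\{\mathrm{Tr}(\mathbf P\mathbf H):\mathbf 0\preceq\mathbf P\preceq\mathbf I\}$.

## III. Joint Sparse CCA With an Enlarged Budget

### A. Model Construction

Up to the sign and scale of the objective, the JSCCCA model of [1] is
$$
\begin{aligned}
\max_{\mathbf A,\mathbf B}\quad&\mathrm{Tr}(\mathbf A^\top\mathbf X^\top\mathbf Y\mathbf B)\\
\text{s.t.}\quad&\mathbf A^\top\mathbf X^\top\mathbf X\mathbf A=\mathbf B^\top\mathbf Y^\top\mathbf Y\mathbf B=\mathbf I_m,\\
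&\|\mathbf A\|_{2,0}\le s_1,\quad\|\mathbf B\|_{2,0}\le s_2,
\end{aligned}\tag{1}
$$
where $m\le s_1\le p$ and $m\le s_2\le q$. Put $s=s_1+s_2$ and $r=s/m\ge2$.

On a feasible set $\mathcal S$ of variables, the best value of (1) is $\sum_{j\le m}\rho_j(\mathcal S)$. We keep the orthogonality constraints and allow $K$ variables in total. The benchmark is the best set of $s$ variables, however it is divided between inputs and outputs.

### B. Optimization Algorithm

Algorithm 1 builds a subspace $\mathcal U$ on which $\mathbf J$ has a large trace. Each round deflates the directions already found and explores a graph of squared covariances. It then adds the best candidate set, at a price of at most $Q$ variables per new direction.

---

**Algorithm 1** Deflated PageRank Sweep

**Input:** $\mathbf X$, $\mathbf Y$, $m$, and an integer $K\ge4m$.

**Initialize:** $Q=\lfloor K/(4m)\rfloor$, $\mathcal U=\{\mathbf 0\}$, and $\mathcal T=$ any $m$ inputs and $m$ outputs.

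**While** $\dim\mathcal U<m$ **do**

1. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal U^\perp$. Set $\mathbf G=\boldsymbol\Pi\mathbf J\boldsymbol\Pi$ and
$$w_{ij}=(\mathbf z_i^\top\mathbf G\mathbf z_j)^2+(\mathbf z_i^\top\mathbf z_j)^2.$$
2. Form $\bar{\mathbf W}$ by keeping the $\min\{K,n\}$ largest entries in each column of $(w_{ij})$. Let $\sigma$ be its largest column sum, and compute
$$\boldsymbol\Phi=\big(\mathbf I-\bar{\mathbf W}/(2\sigma)\big)^{-1}.$$
3. The *candidates* are the sets $\mathcal R=\{i:\Phi_{i\omega}\ge a\}$, for $1\le\omega\le n$ and $a>0$, that satisfy $1\le|\mathcal R|\le Qm$. The *score* of $\mathcal R$ is $\lambda_{k(\mathcal R)}(\mathbf G;\mathcal R)$, where $k(\mathcal R)=\lceil|\mathcal R|/Q\rceil$. If no candidate has a positive score, stop.
4. Take a candidate $\mathcal R$ with the largest score. Let $\mathcal E$ be spanned by $k(\mathcal R)$ leading eigenvectors of the compression of $\mathbf G$ to $\mathcal V_{\mathcal R}$. Set $\mathcal U\leftarrow\mathcal U\oplus\boldsymbol\Pi\mathcal E$ and $\mathcal T\leftarrow\mathcal T\cup\mathcal R$.

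**End while**

**Output:** $\mathcal T$ and the first $m$ pairs $(\mathbf A,\mathbf B)$ of classical CCA on $\mathcal T$.

---

As shown below, every completed round enlarges $\mathcal U$. There are thus at most $m$ rounds, each with at most $n^2$ candidates. In real arithmetic with symmetric eigendecomposition as a subroutine, the running time is bounded by a fixed polynomial in $N$ and $n$, independently of the accuracy and of $\kappa$.

## IV. Global Optimality Analysis

### A. Optimality Condition

*Definition 3:* A set $\mathcal T$ is *$(s,\epsilon)$-optimal* if
$$
\frac1m\sum_{j=1}^m\psi(\rho_j(\mathcal T))\ \ge\ \frac1m\sum_{j=1}^m\psi(\rho_j(\mathcal S))-\epsilon\tag{2}
$$
for every $\mathcal S$ with $|\mathcal S|\le s$ and every convex, nondecreasing, 1-Lipschitz function $\psi$ on $[0,1]$.

Taking $\psi(x)=x$ shows that the objective attained on $\mathcal T$ is at least the global optimum of (1) minus $\epsilon m$.

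### B. Theoretical Guarantee

The proof has three steps. We first pass to a core of the benchmark set in which every variable takes part in the large eigenvalues. We then show that these eigenvalues survive in any nested family of sets with small leakage. Finally, we find such a family among the PageRank level sets.

The first step is a spectral version of the fact that a densest subgraph has large minimum degree.

*Lemma 4:* Let $\mathbf H$ be symmetric and indexed by $\mathcal S$, with $|\mathcal S|\le s$ and $\|\mathbf H\|\le1$. Suppose that at least $d\ge1$ of its eigenvalues are at least $2\gamma>0$. Then there is a nonempty $\mathcal C\subseteq\mathcal S$ such that the spectral projector $\mathbf P$ of $\mathbf H_{\mathcal C}$ for $(\gamma,1]$ satisfies
$$
P_{ii}\ge\frac{\gamma d}{4s}\qquad\text{for all }i\in\mathcal C.
$$

*Proof:* Put $\Psi(\mathcal C)=\mathrm{Tr}\,(\mathbf H_{\mathcal C}-\gamma\mathbf I)_+$ and $\Psi(\emptyset)=0$. Choose a nonempty $\mathcal C\subseteq\mathcal S$ maximizing $\Psi(\mathcal C)/|\mathcal C|$. Since $\Psi(\mathcal S)\ge\gamma d$, every $i\in\mathcal C$ satisfies
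$$
\Psi(\mathcal C)-\Psi(\mathcal C\setminus\{i\})\ge\frac{\Psi(\mathcal C)}{|\mathcal C|}\ge\frac{\gamma d}{s}.
$$
Let $\mathbf H'=\mathbf H_{\mathcal C}-\gamma\mathbf I$. Delete row and column $i$ of $\mathbf P$ and use the result in part 3) of Lemma 2. This gives
$$
\Psi(\mathcal C\setminus\{i\})\ge\Psi(\mathcal C)-2(\mathbf P\mathbf H')_{ii}+P_{ii}H'_{ii}\ge\Psi(\mathcal C)-4P_{ii},
$$
because $\mathbf P\mathbf H'=\mathbf H'_+\preceq\mathbf P$ and $H'_{ii}\ge-2$. The two inequalities prove the claim. ■

*Lemma 5:* Let $\mathbf H$ be symmetric and indexed by $\mathcal C$, with $\|\mathbf H\|\le1$. Suppose that its spectral projector $\mathbf P$ for $(\gamma,1]$ has $P_{ii}\ge\mu$ for all $i$, and that $(1+\gamma)^t\sqrt\mu\ge3$. Let $\mathcal S_0\subseteq\dots\subseteq\mathcal S_t\subseteq\mathcal C$ satisfy $n_0:=|\mathcal S_0|\ge1$ and
$$
\ell_k^2:=\|\mathbf H_{\mathcal C\setminus\mathcal S_{k+1},\,\mathcal S_k}\|_F^2\le\frac{n_0}{t^24^t},\qquad0\le k<t.\tag{3}
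$$
Then $\mathbf H_{\mathcal S_t}$ has at least $n_0/4^t$ positive eigenvalues.

*Proof:* Let $\mathbf E_k$ be the coordinate projector onto $\mathcal S_k$, and put $\tilde{\mathbf H}=\mathbf E_t\mathbf H\mathbf E_t$. Define
$$
\mathbf V_0=\mathbf E_0,\qquad\mathbf V_{k+1}=\mathbf E_{k+1}(\mathbf I+\mathbf H)\mathbf V_k.
$$
Then $\mathbf V_k=\mathbf E_k\mathbf V_k$ and $\|\mathbf V_k\|\le2^k$. Moreover,
$$
\begin{aligned}
(\mathbf I+\mathbf H)\mathbf V_k-\mathbf V_{k+1}&=(\mathbf I-\mathbf E_{k+1})\mathbf H\mathbf E_k\mathbf V_k,\\
(\mathbf I+\tilde{\mathbf H})\mathbf V_k-\mathbf V_{k+1}&=(\mathbf E_t-\mathbf E_{k+1})\mathbf H\mathbf E_k\mathbf V_k.
\end{aligned}
$$
Both right-hand sides have Frobenius norm at most $2^k\ell_k$. By telescoping, both $(\mathbf I+\mathbf H)^t\mathbf E_0$ and $(\mathbf I+\tilde{\mathbf H})^t\mathbf E_0$ lie within Frobenius distance $2^{t-1}\sum_k\ell_k\le\sqrt{n_0}/2$ of $\mathbf V_t$.

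The assumption on $\mathbf P$ gives
$$
\|(\mathbf I+\mathbf H)^t\mathbf E_0\|_F\ge(1+\gamma)^t\|\mathbf P\mathbf E_0\|_F\ge3\sqrt{n_0}.
$$
Let $n_+$ be the number of positive eigenvalues of $\tilde{\mathbf H}$. Its other eigenvalues lie in $[-1,0]$, so
$$
4n_0\le\|(\mathbf I+\tilde{\mathbf H})^t\mathbf E_0\|_F^2\le n_0+4^tn_+ .
$$
Hence $n_+\ge n_0/4^t$. ■

From now on, fix $\epsilon\in(0,1)$, $\delta>0$, and $\kappa\ge1$. Put
$$
t=\left\lceil\frac{16\kappa}{\epsilon}\ln\frac{24\kappa r}{\epsilon}\right\rceil
$$
and assume that
$$
K\ \ge\ s^{1+\delta}\exp\!\big(6t^2(1+1/\delta)^{t+1}\big).\tag{4}
$$
The next theorem analyzes one round.

*Theorem 6:* Suppose that (4) and $\mathrm{SRIP}(s,K,\kappa)$ hold. Let $\mathbf G$ be symmetric with $\|\mathbf G\|\le1$, let $|\mathcal S|\le s$, and put $d=\lceil\epsilon m/2\rceil$. If
$$
\xi:=\lambda_d(\mathbf G;\mathcal S)-\epsilon/2>0,
$$
then some candidate formed from $\mathbf G$ in Algorithm 1 has a score greater than $\xi$.

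*Proof:* Rescaling $\mathbf Z$ changes neither the candidates nor their scores. We may therefore assume $C_K=1$ and $c_s\ge1/\kappa$.

*1) The core.* Put
$$
\mathbf H=\tfrac12\mathbf Z_{\mathcal S}^\top(\mathbf G-\xi\mathbf I)\mathbf Z_{\mathcal S},\qquad\gamma=\frac{\epsilon}{8\kappa}.
$$
Since $0<\xi<1$ and $s\le K$, we have $\|\mathbf H\|\le1$ and $H_{ij}^2\le w_{ij}/2$. By the definition of $\xi$, there is a $d$-dimensional space of vectors $\mathbf u$ with
$$
\mathbf u^\top\mathbf H\mathbf u\ge\tfrac{\epsilon}{4}\|\mathbf Z_{\mathcal S}\mathbf u\|^2\ge2\gamma\|\mathbf u\|^2.
$$
Lemma 4 yields a core $\mathcal C$ with $P_{ii}\ge\mu:=\epsilon^2/(64\kappa r)$. Since $\ln(1+\gamma)\ge\gamma/2$, the choice of $t$ gives $(1+\gamma)^t\sqrt\mu\ge3$.

*2) The PageRank vector.* For any set $\mathcal R$ with $|\mathcal R|\le K$ and any $j$,
$$
\sum_{i\in\mathcal R}w_{ij}=\|\mathbf Z_{\mathcal R}^\top\mathbf G\mathbf z_j\|^2+\|\mathbf Z_{\mathcal R}^\top\mathbf z_j\|^2\le2.
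$$
Thus $0<\sigma\le2$, and every discarded entry is at most $2/K$. In particular, $w_{ij}\le\bar w_{ij}+2/K$.

Fix any $\omega\in\mathcal C$, and let $\boldsymbol\phi$ be column $\omega$ of $\boldsymbol\Phi$. The Neumann series and the identity $\boldsymbol\phi=\mathbf e_\omega+\bar{\mathbf W}\boldsymbol\phi/(2\sigma)$ give
$$
\boldsymbol\phi\ge\mathbf 0,\qquad\phi_\omega\ge1,\qquad\sum_i\phi_i\le2,\qquad\bar{\mathbf W}\boldsymbol\phi\le4\boldsymbol\phi,\tag{5}
$$
where the vector inequalities are entrywise.

*3) The levels.* Put $\beta=1/(1+\delta)$ and $b=1+1/\delta$, so that $1-\beta=1/b$. Let
$$
\nu(a)=|\{i\in\mathcal C:\phi_i\ge a\}|.
$$
Choose $a_0>0$ maximizing $a^\beta\nu(a)$; the maximum is attained at one of the values $\phi_i$. Write $n_0=\nu(a_0)$. Maximality and $\nu(1)\ge1$ imply
$$
\nu(a)\le n_0(a_0/a)^\beta\ \text{ for all }a>0,\qquad1/a_0\le n_0^{1+\delta}\le s^\delta n_0.\tag{6}
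$$
Define
$$
\Gamma=3bt^24^t,\qquad F_0=1,\qquad F_{k+1}=(\Gamma F_k)^b,\qquad\mathcal S_k=\{i\in\mathcal C:\phi_i\ge a_0/F_k\}.
$$
We have $F_t\le\Gamma^{tb^t}$, $8\cdot4^t\le\Gamma$, and $\ln\Gamma\le3t+\ln b\le3tb$. Therefore $8\cdot4^tF_t\le\exp(6t^2b^{t+1})$. Together with (4) and $2m\le s$, this gives
$$
K\ge sF_t,\qquad Q\ge\frac{K}{8m}\ge\frac{K}{4s}\ge2\cdot4^tF_ts^\delta.\tag{7}
$$

*4) The leakage.* Let $0\le k<t$. By (6),
$$
\sum_{i\in\mathcal C\setminus\mathcal S_{k+1}}\phi_i\le\int_0^{a_0/F_{k+1}}\nu(a)\,da\le bn_0a_0F_{k+1}^{-1/b}=\frac{bn_0a_0}{\Gamma F_k}.
$$
Every $j\in\mathcal S_k$ has $F_k\phi_j/a_0\ge1$. Hence (5) yields
$$
\sum_{i\in\mathcal C\setminus\mathcal S_{k+1}}\ \sum_{j\in\mathcal S_k}\bar w_{ij}\le\frac{F_k}{a_0}\sum_{i\in\mathcal C\setminus\mathcal S_{k+1}}(\bar{\mathbf W}\boldsymbol\phi)_i\le\frac{4bn_0}{\Gamma}.
$$
Also, $|\mathcal S_k|\le n_0F_k\le n_0F_t/\Gamma$ by (6). By (7), the discarded entries contribute at most $2s|\mathcal S_k|/K\le2n_0/\Gamma$ to the corresponding sum of $w_{ij}$. Since $H_{ij}^2\le w_{ij}/2$,
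$$
\|\mathbf H_{\mathcal C\setminus\mathcal S_{k+1},\,\mathcal S_k}\|_F^2\le\frac{(2b+1)n_0}{\Gamma}\le\frac{n_0}{t^24^t}.
$$
This is (3). By Lemma 5, $\mathbf H_{\mathcal S_t}$ has $n_+\ge n_0/4^t$ positive eigenvalues.

*5) The candidate.* Let $\mathcal R=\{1\le i\le n:\phi_i\ge a_0/F_t\}$, which contains $\mathcal S_t$. By (5)–(7),
$$
|\mathcal R|\le\frac{2F_t}{a_0}\le2F_ts^\delta n_0\le\frac{Qn_0}{4^t}.
$$
Since $n_0\le s$ and $4^t\ge r$, we get $|\mathcal R|\le Qm$. So $\mathcal R$ is a candidate, and $k(\mathcal R)\le n_+$.

The matrix $\mathbf Z_{\mathcal S_t}$ maps the positive eigenspace of $\mathbf H_{\mathcal S_t}$ injectively into $\mathcal V_{\mathcal R}$. Every nonzero $\mathbf v$ in the image satisfies $\mathbf v^\top\mathbf G\mathbf v>\xi\|\mathbf v\|^2$. By the min–max principle, $\lambda_{k(\mathcal R)}(\mathbf G;\mathcal R)>\xi$. ■

We can now prove the main result.

*Theorem 7:* Suppose that (4) and $\mathrm{SRIP}(s,K,\kappa)$ hold. Then Algorithm 1 returns an $(s,\epsilon)$-optimal set $\mathcal T$ with $|\mathcal T|\le K$. In particular, $(\mathbf A,\mathbf B)$ satisfies the orthogonality constraints in (1), and
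$$
\|\mathbf A\|_{2,0}+\|\mathbf B\|_{2,0}\le K,\qquad\mathrm{Tr}(\mathbf A^\top\mathbf X^\top\mathbf Y\mathbf B)\ge\mathrm{OPT}-\epsilon m,
$$
where OPT is the global optimum of (1). For fixed $\epsilon$ and $\kappa$, condition (4) can be met with

1) $K=s^{1+o(1)}$ as $s\to\infty$, if $s/m$ is bounded;
2) $K=s^{O(\log(s/m))}$, for every $m\le s/2$.

*Proof:* Consider a round in which the chosen candidate has score $\lambda>0$. For $\mathbf v\in\mathcal E$,
$$
(\boldsymbol\Pi\mathbf v)^\top\mathbf J(\boldsymbol\Pi\mathbf v)=\mathbf v^\top\mathbf G\mathbf v\ge\lambda\|\mathbf v\|^2\ge\lambda\|\boldsymbol\Pi\mathbf v\|^2.\tag{8}
$$
Thus $\boldsymbol\Pi$ is injective on $\mathcal E$, and $\dim\mathcal U$ increases by $k(\mathcal R)\le m$. Since $\boldsymbol\Pi\mathcal E\subseteq\mathcal V_{\mathcal R}+\mathcal U$, the inclusion $\mathcal U\subseteq\mathcal V_{\mathcal T}$ is preserved.

The final dimension of $\mathcal U$ is below $2m$, and each round adds at most $Qk(\mathcal R)$ variables. Hence $|\mathcal T|\le2m+2Qm\le K$. By SRIP, the initial variables have rank $m$ on each side, so $m$ canonical pairs exist on $\mathcal T$.

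Now fix $\mathcal S$ with $|\mathcal S|\le s$. Put $d=\lceil\epsilon m/2\rceil$ and
$$
\tau_j=\big(\rho_{j+d-1}(\mathcal S)-\epsilon/2\big)_+ .
$$
Suppose that a round starts with $\dim\mathcal U=h$. The quadratic forms of $\mathbf G$ and $\mathbf J$ agree on $\mathcal U^\perp$, which has codimension $h$. Therefore
$$
\lambda_d(\mathbf G;\mathcal S)\ge\lambda_{h+d}(\mathbf J;\mathcal S).
$$
If $\tau_{h+1}>0$, Theorem 6 provides a candidate with a score greater than $\tau_{h+1}$. Consequently, the algorithm can stop in Step 3 only if $\tau_{h+1}=0$, and otherwise the chosen score is at least $\tau_{h+1}$.

List orthonormal bases of the successive spaces $\boldsymbol\Pi\mathcal E$ as $\mathbf u_1,\mathbf u_2,\dots$. These vectors are orthonormal. Since $(\tau_j)$ is nonincreasing, (8) gives $\mathbf u_j^\top\mathbf J\mathbf u_j\ge\tau_j$. If the list has fewer than $m$ vectors, the remaining $\tau_j$ vanish. Part 1) of Lemma 2 now shows that
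$$
\sum_{j\le l}\rho_j(\mathcal T)\ge\sum_{j\le l}\tau_j\qquad\text{for all }l\le m.
$$
Furthermore, $\tau_j\le\rho_j(\mathcal S)\le1$, and
$$
\sum_{j\le m}\big(\rho_j(\mathcal S)-\tau_j\big)\le d-1+\frac{\epsilon m}{2}\le\epsilon m.
$$
Part 2) of Lemma 2 and the Lipschitz property of $\psi$ give (2).

It remains to evaluate (4). If $r$ is bounded, so is $t$, and the choice $\delta=(\ln s)^{-1/(t+2)}$ allows
$$
K=s\exp\!\big(O((\ln s)^{1-1/(t+2)})\big).
$$
In general, the choice $\delta=t$ allows $K=\lceil s^{t+1}e^{24t^2}\rceil$. This is $s^{O(\log r)}$, because $t=O(\log r)$ and $r\le s$. ■

### C. Necessity of a Superlinear Budget

For a symmetric doubly stochastic matrix $\boldsymbol\Omega$ and a vertex set $\mathcal A$, write $\Omega(\mathcal A)=\sum_{i,j\in\mathcal A}\Omega_{ij}$. The *small-set expansion hypothesis* [18] states that for every $\eta>0$ there is $\alpha>0$ for which the following two cases are NP-hard to distinguish. Here $\boldsymbol\Omega$ is a rational $v\times v$ matrix and $k=\alpha v$.

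- **Yes:** some set $\mathcal A$ of size $k$ has $\Omega(\mathcal A)\ge(1-\eta)k$.
- **No:** every set $\mathcal A$ of size $k$ has $\Omega(\mathcal A)\le\eta k$.

This hypothesis was applied to a single sparse principal component in [17]. We use random signs to turn one dense set into many canonical pairs.

*Theorem 8:* Assume the small-set expansion hypothesis and NP $\not\subseteq$ BPP. There is an absolute constant $\epsilon_0>0$ such that, for every constant $L$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a set $\mathcal T$ with
$$
|\mathcal T|\le Ls,\qquad\sum_{j\le m}\rho_j(\mathcal T)\ge\mathrm{OPT}-\epsilon_0m.
$$
This holds even if $s_1=s_2=m$ and the data satisfy $\mathrm{SRIP}(n,n,2)$.

*Proof:* We may assume that $L$ is a positive integer and $k\ge2$. Replace each vertex by $v$ copies, and put $p=q=v^2$ and $m=kv$.

Form a $p\times p$ matrix $\mathbf M$ with independent uniform signs. An entry joining a copy of $i$ to a copy of $j$ has a fixed rational magnitude whose square lies in $[\Omega_{ij}/(4v),\,\Omega_{ij}/v]$. All rows and columns have norm at most one, and all entries have magnitude at most $v^{-1/2}$.

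By [20], the expected norm of a $p\times p$ matrix with independent Gaussian or randomly signed entries is at most a constant times $\sigma_1+\sigma_2+\sigma_*\sqrt{\log p}$. Here $\sigma_1$, $\sigma_2$, and $\sigma_*$ are the largest row norm, column norm, and entry of the matrix of standard deviations. Hence $\|\mathbf M\|\le D$ with probability at least $0.99$, for an absolute integer $D\ge1$. Set
$$
\mathbf X=\begin{bmatrix}\mathbf I\\ \mathbf 0\end{bmatrix},\qquad\mathbf Y=\begin{bmatrix}\mathbf M/D\\ \mathbf I\end{bmatrix}.
$$
On this event, $\mathbf X^\top\mathbf X=\mathbf I$ and $\mathbf I\preceq\mathbf Y^\top\mathbf Y\preceq2\mathbf I$. The canonical correlations of any selection therefore lie between $1/(\sqrt2D)$ and $1/D$ times the singular values of the corresponding submatrix of $\mathbf M$.

In the Yes case, take $\eta\le1/2$ and select all copies of $\mathcal A$ on both sides. The submatrix has squared Frobenius norm at least $m/8$ and spectral norm at most $D$. Its singular values thus sum to at least $m/(8D)$, and
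$$
\mathrm{OPT}\ge\frac{m}{12D^2}.
$$

In the No case, every vertex set $\mathcal A'$ of size at most $4Lk$ has $\Omega(\mathcal A')\le32L^2\eta k$. Indeed, a set smaller than $k$ can be padded, and a random $k$-subset of a larger set retains each pair with probability at least $1/(32L^2)$.

Consider any $\mathcal T$ with $|\mathcal T|\le Ls=2Lkv$. Let $f_i,g_i\in[0,1]$ be the fractions of copies of $i$ selected as inputs and as outputs. The selected submatrix has squared Frobenius norm at most $v\,\mathbf f^\top\boldsymbol\Omega\mathbf g$, where $\sum_if_i\le2Lk$ and $\sum_ig_i\le2Lk$. Under these constraints, the bilinear form is maximized at indicator vectors, whose supports have a union of size at most $4Lk$. The squared norm is therefore at most $32L^2\eta m$. By the Cauchy–Schwarz inequality,
$$
\sum_{j\le m}\rho_j(\mathcal T)\le6L\sqrt\eta\,m.
$$

Take $\epsilon_0=1/(24D^2)$ and choose $\eta$ with $6L\sqrt\eta<\epsilon_0/2$. Evaluating the returned set then distinguishes the two cases with probability at least $0.99\cdot2/3>1/2$, a contradiction. ■

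## V. Application to Fault Detection

Suppose that the fault-free samples $(\mathbf x,\mathbf y)$ are independent and centered Gaussian, with a positive definite covariance. Let $\rho_j^*(\mathcal T)$ denote the population canonical correlations of a set $\mathcal T$.

Given the first $m$ population canonical pairs of $\mathcal T$ and $\boldsymbol\Lambda=\mathrm{diag}(\rho^*_j(\mathcal T))$, the residual and the statistic of [1], [2] take the form
$$
\mathbf r=\mathbf A^\top\mathbf x-\boldsymbol\Lambda\mathbf B^\top\mathbf y,\qquad T^2=\mathbf r^\top(\mathbf I-\boldsymbol\Lambda^2)^{-1}\mathbf r.
$$
Without a fault, $T^2$ is chi-squared with $m$ degrees of freedom. Consider a fault that makes $\mathbf x$ and $\mathbf y$ independent but preserves their marginal laws. The residual covariance becomes $\mathbf I+\boldsymbol\Lambda^2$, so the mean of $T^2$ increases by
$$
\Delta(\mathcal T)=\sum_{j\le m}\frac{2\rho_j^*(\mathcal T)^2}{1-\rho_j^*(\mathcal T)^2}.
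$$

*Corollary 9:* Suppose that the eigenvalues of the input and output covariances lie in $[c_0,C_0]$. Let $K$ satisfy (4) with $\kappa=2C_0/c_0$, let $\eta\in(0,1)$, and let
$$
N\ge C\epsilon^{-2}\big(K\ln n+\ln(2/\eta)\big)
$$
for a sufficiently large absolute constant $C$. With probability at least $1-\eta$, the set $\mathcal T$ returned by Algorithm 1 is $(s,2\epsilon)$-optimal for the population correlations. Moreover, every $\mathcal S$ with $|\mathcal S|\le s$ and $\rho_1^*(\mathcal S)\le\bar\rho<1$ then satisfies
$$
\Delta(\mathcal T)\ge\Delta(\mathcal S)-\frac{8\epsilon m}{(1-\bar\rho^2)^2}.
$$

*Proof:* In dimension at most $K$, a Gaussian sample of size $O(\zeta^{-2}(K+u))$ estimates all variances within a factor $1\pm\zeta$ with probability at least $1-2e^{-u}$ [21]. Take $\zeta=\epsilon/10$ and apply a union bound over the sets of at most $K$ variables. On the resulting event, $\mathrm{SRIP}(s,K,\kappa)$ holds.

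For coefficient vectors $\mathbf a$ and $\mathbf b$, one plus the Rayleigh quotient of $\mathbf J$ at $(\mathbf X\mathbf a,\mathbf Y\mathbf b)$ is
$$
\frac{\|\mathbf X\mathbf a+\mathbf Y\mathbf b\|^2}{\|\mathbf X\mathbf a\|^2+\|\mathbf Y\mathbf b\|^2}\in[0,2].
$$
On each such set of variables, this differs from its population value by at most $4\zeta/(1-\zeta)\le\epsilon/2$. The min–max principle gives $|\rho_j-\rho_j^*|\le\epsilon/2$, so the first claim follows from Theorem 7.

For the second claim, take the function $2x^2/(1-x^2)$ on $[0,\bar\rho]$ and continue it by its tangent at $\bar\rho$. The result is convex, nondecreasing, and $4(1-\bar\rho^2)^{-2}$-Lipschitz, and it never exceeds the original function. Rescale it and apply the first claim. ■

Thus, for fixed accuracy and confidence, bounded $C_0/c_0$, and bounded $s/m$, variable selection needs only $s^{1+o(1)}\log n$ fault-free samples. No structure is imposed on the cross-covariance.

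## VI. Conclusion

Under a bounded SRIP ratio at the enlarged order, JSCCCA with bounded $s/m$ can be solved to any fixed additive accuracy in the mean correlation, in polynomial time and with $s^{1+o(1)}$ variables. Under the complexity assumptions of Theorem 8, a linear budget is impossible.

Three questions remain open. First, our budget is only quasi-polynomial for one canonical pair, and it would be valuable to obtain $s^{1+o(1)}\mathrm{poly}(s/m)$ for all $m$. Second, the factor in (4) is doubly exponential in $\kappa/\epsilon$, up to logarithms, for fixed $\delta$. Algorithm 1 runs with any $K\ge4m$, but we have not tested it numerically. Third, nearly deterministic processes call for relative accuracy in $1-\rho_j^2$, which an additive guarantee does not provide.
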